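# Predictive Characterization of Mixtures of Markov Chains without Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent process on a countable state space is a mixture of Markov chains exactly when it is Markov exchangeable. We give characterizations that do not assume recurrence, for processes with a fixed initial state. Such a process is a mixture of irreducible Markov chains if and only if it is Markov exchangeable and, given any history, the number of future round trips between the current and the initial state is a mixture of geometric variables with positive continuation probability. A multivariate version of this condition characterizes all mixtures of Markov chains. The prior need not be unique, but exactly one prior is carried by chains that have only constant bounded harmonic functions and at most one exit from each communicating class. As an application, we consider Markov exchangeable predictive rules whose support is a strongly connected graph. Such a rule has a prior if each loop affects the predictions at finitely many states and a Borel–Cantelli condition holds. It also has one if all edges have predictive probability at least $\kappa$ and the influence of each loop at distance $L$ is $o(\kappa^L)$. For $\kappa<1/2$, the rate $O(\kappa^L)$ does not suffice.

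## 1. Introduction

In the predictive approach to Bayesian statistics, one specifies how observations are forecast and then asks whether these forecasts come from a model and a prior. For Markov chains, the classical answer is due to Diaconis and Freedman [3]. A process that returns to its initial state infinitely often is a mixture of Markov chains if and only if it is Markov exchangeable, that is, the probability of a path depends only on its transition counts. This theorem underlies the construction of priors by reinforced processes [4, 17]. Fortini, Ladelli, Petris and Regazzini [9] gave an equivalent condition on successor states, again in the recurrent case. Fortini and Petrone [10] expressed both Markov exchangeability and recurrence through the predictive distributions.

Recurrence is a serious restriction. It excludes every prior that allows the chain to drift away or to leave its initial state for good, and on infinite state spaces it is hard to verify. It cannot simply be dropped, because there are Markov exchangeable processes that are not mixtures of Markov chains. Fortini and Petrone [10, Section 4] point out the need for conditions that rule these out, and they note in their Example 2 that without recurrence the prior may fail to be unique. The present paper gives necessary and sufficient conditions for a prior to exist, and determines in what sense it is unique.

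Several results are known beyond the recurrent case. Halberstam and Hutchcroft [12], proving a conjecture from [3], showed that an extreme transient Markov exchangeable law is determined by its total transition counts. This does not say which Markov exchangeable laws are mixtures of Markov chains. Existence of a prior is known for particular rules. Enriquez and Sabot [8] used a moment problem to treat rules that depend only on past transitions out of the current state. Merkl and Rolles [14] treated edge reinforced random walks on locally finite graphs. On uniqueness, Eckhoff and Rolles [7] settled nearest neighbor walks on the half-line. Gerard [11] showed that the representations of the vertex reinforced jump process differ through random harmonic functions, and that they can be non-unique on trees.

Section 2 fixes notation and recalls a moment lemma. Section 3 treats irreducible chains. There, Theorem 1 replaces recurrence by a condition on the predictive distribution of a single count, the number of future round trips. Section 4 characterizes all mixtures of Markov chains on a countable space (Theorem 2). Section 5 shows that each of them has a unique prior on a class of chains that we call pure (Theorem 3), and describes all priors in the irreducible case. Section 6 applies the characterization to rules with local or rapidly decaying dependence on the past, under lower bounds on the predictive probabilities (Theorem 4). Some proofs are deferred to the Appendix.

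## 2. Overview and preliminary results

### 2.1. Markov exchangeability

Let $S$ be finite or countable, and let $\mathbf X=(X_n,n\ge0)$ be an $S$-valued process with $X_0=x_0$. A *path* is a nonempty finite string of states, and a *history* is a path starting at $x_0$. The history $(x_0)$ is denoted by $\mathbf o$. If $\mathbf y$ starts where $\mathbf x$ ends, $\mathbf{xy}$ is their concatenation, with the common state written once. We write $(\mathbf x,k)$ for $\mathbf x$ followed by the state $k$, $\{\mathbf x\}$ for the set of states in $\mathbf x$, and $\mathbf T(\mathbf x)$ for its matrix of transition counts.

Let $[\mathbf x]$ be the event that $\mathbf X$ begins with $\mathbf x$, and put $p(\mathbf x)=P([\mathbf x])$. When $p(\mathbf x)>0$, the predictive probabilities are
$$p(\mathbf y\mid\mathbf x)=\frac{p(\mathbf{xy})}{p(\mathbf x)},\qquad p(k\mid \mathbf x)=\frac{p(\mathbf x,k)}{p(\mathbf x)}.$$
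Two paths are equivalent, $\mathbf x\sim\mathbf x'$, if they have the same first state and the same transition counts. They then have the same last state. The process is *Markov exchangeable* if $p$ is constant on equivalence classes.

For a stochastic matrix $Q$ on $S$, let $Q(\mathbf x)$ be the product of its entries along $\mathbf x$. The process is a *mixture of Markov chains* if there is a random stochastic matrix $\tilde P$ with
$$p(\mathbf x)=E\,\tilde P(\mathbf x)\qquad\text{for every history }\mathbf x .$$
The law of $\tilde P$ is called a *prior*, and we always couple $\tilde P$ with $\mathbf X$ so that $P([\mathbf x]\mid\tilde P)=\tilde P(\mathbf x)$.

A state is *accessible* if the chain can reach it from $x_0$. The other rows play no role, so by convention inaccessible states are absorbing. We call $Q$ *irreducible* if $x_0$ can be reached from every accessible state.

### 2.2. Loops and their weights

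An *$i$-loop* is a path from $i$ to $i$, possibly the trivial path $(i)$. We call $i$ its base. An *$i$-excursion* is a nontrivial $i$-loop with no intermediate visit to $i$. Let $\mathcal E_i$ be the set of $i$-excursions and
$$\Delta_i=\Big\{\theta\in[0,1]^{\mathcal E_i}:\ \sum_{\mathbf e}\theta(\mathbf e)\le1\Big\}.$$
An $i$-loop factors uniquely into excursions, $\mathbf u=\mathbf e_1\cdots\mathbf e_n$. Its weight under $\theta\in\Delta_i$ is $\theta(\mathbf u)=\theta(\mathbf e_1)\cdots\theta(\mathbf e_n)$. The trivial loop has weight one.

If the path $\mathbf x$ visits $i$ and $\mathbf u$ is an $i$-loop, $\mathbf x\oplus\mathbf u$ is obtained by inserting $\mathbf u$ at the first visit to $i$. Under Markov exchangeability, the order and the positions of such insertions do not affect probabilities.

### 2.3. A moment lemma

The following form of the Hausdorff moment theorem is standard in substance; see [2] for the general theory. We deduce it from de Finetti's theorem.

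**Lemma 1.** *Let $F_1,\dots,F_s$ be disjoint countable sets with union $F$. Let $f\ge0$ be a symmetric function of finite lists $\gamma$ of elements of $F$, and put $R_lf(\gamma)=\sum_{e\in F_l}f(\gamma,e)$. Suppose that all the functions $R_1^{k_1}\cdots R_s^{k_s}f$ are finite and that*
$$\prod_{l=1}^s(1-R_l)^{m_l}f(\gamma)\ge0\qquad\text{for all }\gamma\text{ and }m_1,\dots,m_s\ge0 .$$
*Then there is a unique finite measure $\lambda$ on $\{\theta\in[0,1]^F:\sum_{e\in F_l}\theta(e)\le1\text{ for all }l\}$ such that*
$$f(e_1,\dots,e_n)=\int\theta(e_1)\cdots\theta(e_n)\,\lambda(d\theta).$$

**Proof.** Add a new symbol $\partial_l$ to each $F_l$, and consider finite arrays whose $l$th row has entries in $F_l\cup\{\partial_l\}$. If an array has ordinary entries $\gamma$ and $m_l$ copies of $\partial_l$, give it the mass $\prod_l(1-R_l)^{m_l}f(\gamma)$. These masses are nonnegative and invariant under permutations within rows. They are consistent under extension of a row, because $R_l+(1-R_l)=1$. They therefore define a finite measure on infinite arrays. De Finetti's theorem for partially exchangeable sequences (see [1]) gives $\lambda$ as the law of the directing measures restricted to $F$.

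By the Stone–Weierstrass theorem, finite measures on $[0,1]^F$ with the same moments coincide. This gives uniqueness. $\diamond$

## 3. Predictive characterization of mixtures of irreducible chains

For $j\ne x_0$, a *round trip from $j$* is a $j$-loop that visits $x_0$ and stops at its first subsequent visit to $j$. A round trip from $x_0$ is an $x_0$-excursion. Let $\mathcal B_j$ be the set of round trips from $j$. Given a history $\mathbf x$ ending at $j$, let $N\le\infty$ be the number of successive round trips from $j$ completed after $\mathbf x$. Thus
$$P(N\ge k\mid\mathbf x)=\sum_{\mathbf b_1,\dots,\mathbf b_k\in\mathcal B_j}p(\mathbf b_1\cdots\mathbf b_k\mid\mathbf x).$$

**Theorem 1.** *The following are equivalent.*

*(i) $\mathbf X$ is a mixture of irreducible Markov chains.*

*(ii) $\mathbf X$ is Markov exchangeable and, whenever $p(\mathbf x)>0$, there is a probability measure $\pi_{\mathbf x}$ on $(0,1]$ with*
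$$P(N\ge k\mid\mathbf x)=\int\rho^k\,\pi_{\mathbf x}(d\rho),\qquad k\ge0 .$$

*(iii) $\mathbf X$ is Markov exchangeable and, whenever $p(\mathbf x)>0$, the numbers*
$$\nabla_m(\mathbf x)=\sum_{k=0}^m(-1)^k\binom mkP(N\ge k\mid\mathbf x)$$
*are nonnegative and tend to zero as $m\to\infty$.*

**Remark 1.** Mixtures of recurrent chains correspond to $\pi_{\mathbf x}=\delta_1$. The proof in [3] applies de Finetti's theorem to the infinite sequence of $x_0$-excursions. A transient process supplies only finitely many excursions, and condition (iii) allows us to build an infinite exchangeable sequence in their place.

**Remark 2.** Predictive conditions for Markov exchangeability are given in [10, Section 3]. The additional condition in Theorem 1 also involves only the predictive rule. The next example shows that no invariance property could replace it.

**Example 1. A bonus for returning.** Let $Q$ be irreducible and transient. Let $H$ be the event that the chain returns to $x_0$, and let $\rho\in(0,1)$ be its probability. For $\varepsilon>0$, let $P$ have density $(1+\varepsilon 1_H)/(1+\varepsilon\rho)$ with respect to the law of the chain. The conditional probability of $H$ under $Q$, given a history, depends only on its transition counts. Hence $P$ is Markov exchangeable.

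With $c=(1+\varepsilon)/(1+\varepsilon\rho)>1$, we have $P(N\ge k\mid\mathbf o)=c\rho^k$ for $k\ge1$. Therefore
$$P(N\ge2\mid\mathbf o)<P(N\ge1\mid\mathbf o)^2 .$$
By Jensen's inequality, this is impossible for any mixture of Markov chains. Yet $P$ is an affine combination of two Markov laws, namely $Q$ and $Q$ conditioned never to return. So it satisfies every linear identity that holds for all Markov chains started at $x_0$.

**Proof of Theorem 1.** Assume (i), and let $\mathbf x$ end at $j$. Given $\tilde P$ and $[\mathbf x]$, the strong Markov property gives $P(N\ge k)=\rho^k$, where $\rho=\sum_{\mathbf b\in\mathcal B_j}\tilde P(\mathbf b)>0$. Averaging over the posterior gives (ii). Under (ii), $\nabla_m(\mathbf x)=\int(1-\rho)^m\pi_{\mathbf x}(d\rho)$, so (iii) holds. We now prove that (iii) implies (i).

*Step 1: weights of round trips.* Let $\mathbf x$ end at $j$. Apply Lemma 1 with $s=1$, $F=\mathcal B_j$ and $f(\mathbf b_1,\dots,\mathbf b_n)=p(\mathbf x')$, where $\mathbf x'=\mathbf x\mathbf b_1\cdots\mathbf b_n$. This function is symmetric by Markov exchangeability. Moreover, $(1-R)^mf$ equals $p(\mathbf x')\nabla_m(\mathbf x')$, or zero if $p(\mathbf x')=0$. We obtain a measure $\lambda_{\mathbf x}$ on subprobability vectors $\eta$ on $\mathcal B_j$, with
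$$p(\mathbf x\mathbf b_1\cdots\mathbf b_n)=\int\eta(\mathbf b_1)\cdots\eta(\mathbf b_n)\,\lambda_{\mathbf x}(d\eta).$$
Since $\nabla_m\to0$,
$$\lambda_{\mathbf x}(\eta=0)=\lim_{m}\int\Big(1-\sum_{\mathbf b}\eta(\mathbf b)\Big)^m\lambda_{\mathbf x}(d\eta)=0. \tag{1}$$

*Step 2: moving the weights to $x_0$.* Let $\mathbf b\in\mathcal B_j$ and let $\mathbf e$ be an $x_0$-excursion. The last $j$-excursion of $\mathbf b\oplus\mathbf e$ visits $x_0$. Hence $\mathbf b\oplus\mathbf e$ factors uniquely into round trips, and we define $\eta(\mathbf b\oplus\mathbf e)$ as the product of their weights. Since $\mathbf{exb}\sim\mathbf x(\mathbf b\oplus\mathbf e)$, comparison of moments gives
$$\eta(\mathbf b)\,\lambda_{\mathbf{ex}}(d\eta)=\eta(\mathbf b\oplus\mathbf e)\,\lambda_{\mathbf x}(d\eta). \tag{2}$$

Enumerate $\mathcal B_j$. For $\eta\neq0$, let $\mathbf b_\eta$ be the first round trip of positive weight, and set
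$$\theta_\eta(\mathbf e)=\eta(\mathbf b_\eta\oplus\mathbf e)/\eta(\mathbf b_\eta).$$
By (1) and (2), $\lambda_{\mathbf{ex}}=\theta_\eta(\mathbf e)\lambda_{\mathbf x}$ for every history $\mathbf x$ ending at $j$. Extending $\theta_\eta$ multiplicatively and iterating, we get
$$\lambda_{\mathbf{ux}}=\theta_\eta(\mathbf u)\lambda_{\mathbf x}\qquad\text{for every }x_0\text{-loop }\mathbf u. \tag{3}$$
Sum the total masses in (3) over loops made of $k$ excursions. This gives $\int(\sum_{\mathbf e}\theta_\eta(\mathbf e))^k\,d\lambda_{\mathbf x}\le1$ for all $k$, so $\theta_\eta\in\Delta_{x_0}$ almost everywhere. The image $\mu_{\mathbf x}$ of $\lambda_{\mathbf x}$ under $\eta\mapsto\theta_\eta$ is therefore a measure on $\Delta_{x_0}$, and
$$p(\mathbf{ux})=\int\theta(\mathbf u)\,\mu_{\mathbf x}(d\theta). \tag{4}$$

Next, split a round trip at its first visit to $x_0$, as $\mathbf b=\mathbf w\mathbf v$. Then $\mathbf{vwx}\sim\mathbf{xb}$ and $\lambda_{\mathbf{xb}}=\eta(\mathbf b)\lambda_{\mathbf x}$. So (3) gives $\theta_\eta(\mathbf{vw})=\eta(\mathbf b)$ almost everywhere. By (1),
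$$\mu_{\mathbf x}\text{-almost every }\theta\text{ gives positive weight to an }x_0\text{-loop through }j. \tag{5}$$

*Step 3: conditioning on the weights.* Comparison of moments in (4) gives
$$\mu_{\mathbf x}=\sum_k\mu_{(\mathbf x,k)},\qquad \mu_{\mathbf x}=\mu_{\mathbf x'}\ \text{ if }\mathbf x\sim\mathbf x',\qquad \mu_{\mathbf{ux}}=\theta(\mathbf u)\mu_{\mathbf x}.$$
In particular $\mu_{\mathbf x}\le\mu_{\mathbf o}$. Put $p_\theta(\mathbf x)=(d\mu_{\mathbf x}/d\mu_{\mathbf o})(\theta)$. There are countably many histories, so for almost every $\theta$ the function $p_\theta$ defines a Markov exchangeable law with
$$p_\theta(\mathbf{ux})=\theta(\mathbf u)p_\theta(\mathbf x).$$
By (5), we may also assume that each state $j$ reached under $p_\theta$ admits paths $\mathbf v$ from $x_0$ to $j$ and $\mathbf w$ from $j$ to $x_0$ with $p_\theta(\mathbf{vw})=\theta(\mathbf{vw})>0$.

Fix such $\theta,j,\mathbf v,\mathbf w$. Let $\mathbf x$ end at $j$, with $p_\theta(\mathbf x)>0$, and let $\mathbf y$ start at $j$. Since $\mathbf{vwxy}\sim\mathbf{xwvy}$,
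$$\theta(\mathbf{vw})\,p_\theta(\mathbf{xy})=\theta(\mathbf{xw})\,p_\theta(\mathbf{vy}).$$
Dividing by the same identity for trivial $\mathbf y$ gives $p_\theta(\mathbf y\mid\mathbf x)=p_\theta(\mathbf y\mid\mathbf v)$. The right side depends on $\mathbf x$ only through $j$. Thus $p_\theta$ is the law of a Markov chain, whose matrix $Q^\theta$ is measurable in $\theta$. It is irreducible because $Q^\theta(\mathbf{vw})>0$. Finally, $p(\mathbf x)=\int Q^\theta(\mathbf x)\,\mu_{\mathbf o}(d\theta)$. $\diamond$

## 4. General mixtures of Markov chains

A reducible chain may enter a state from which no round trip is possible. We then have to consider returns to several states at once.

Let $\mathbf x$ be a history and let $\mathbf k=(k_i,i\in\{\mathbf x\})$ be nonnegative integers. Insert $k_i$ arbitrary $i$-excursions at the first occurrence of each $i$ in $\mathbf x$, and let $r(\mathbf x;\mathbf k)$ be the sum of $p$ over all the resulting histories. These histories can be parsed from left to right, so they define disjoint events. Thus $r(\mathbf x;\mathbf k)$ is the probability that the process follows $\mathbf x$ with $k_i$ additional excursions at each $i$.

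**Theorem 2.** *The process $\mathbf X$ is a mixture of Markov chains if and only if it is Markov exchangeable and*
$$\sum_{\mathbf 0\le\mathbf k\le\mathbf m}\ \prod_{i\in\{\mathbf x\}}(-1)^{k_i}\binom{m_i}{k_i}\ r(\mathbf x;\mathbf k)\ \ge\ 0 \tag{6}$$
*for every history $\mathbf x$ and all nonnegative integers $\mathbf m=(m_i,i\in\{\mathbf x\})$.*

**Example 2. One state at a time is not enough.** Let the process spend $a+1$ time units at $0$, then $b+1$ at $1$, and then stay at $2$, with probability
$$\pi(a,b)=c\,\big(2^{-a}2^{-b}+2^{-a}4^{-b}+4^{-a}2^{-b}-4^{-a}4^{-b}\big),\qquad a,b\ge0,$$
where $c$ is a normalizing constant. Each possible history is alone in its equivalence class, so the process is Markov exchangeable. In each variable separately, $\pi$ is a nonnegative combination of geometric sequences. Hence (6) holds whenever only one $m_i$ is nonzero. However, for $\mathbf x=(0,1,2)$ and $\mathbf m=(3,3,0)$, the left side of (6) is $c\,[(1/4)^3+2(3/8)^3-(9/16)^3]<0$.

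To prove sufficiency, we attach random loop weights to the visited states and read the communicating classes from them. Assume that $\mathbf X$ is Markov exchangeable and satisfies (6).

Put $R_ip(\mathbf x)=\sum_{\mathbf e\in\mathcal E_i}p(\mathbf x\oplus\mathbf e)$. Then (6) reads $\prod_i(1-R_i)^{m_i}p(\mathbf x)\ge0$. For nonempty $A\subseteq\{\mathbf x\}$, Lemma 1 therefore gives a unique measure $\mu^A_{\mathbf x}$ on $\Delta_A=\prod_{i\in A}\Delta_i$ such that
$$p(\mathbf x\oplus\mathbf u_1\oplus\cdots\oplus\mathbf u_n)=\int\theta(\mathbf u_1)\cdots\theta(\mathbf u_n)\,\mu_{\mathbf x}^A(d\theta) \tag{7}$$
for all loops based in $A$. Here each loop is weighted by the component of $\theta$ at its base. By uniqueness, these measures are consistent under restriction of $A$, and
$$\mu^A_{\mathbf x}=\sum_k\mu^A_{(\mathbf x,k)},\qquad \mu^A_{\mathbf x}=\mu^A_{\mathbf x'}\ \text{ if }\mathbf x\sim\mathbf x',\qquad \mu^A_{\mathbf x\oplus\mathbf u}=\theta(\mathbf u)\mu^A_{\mathbf x} \tag{8}$$
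for loops $\mathbf u$ based in $A$.

Kolmogorov's extension theorem now yields a sequence $(X_n,\Theta_{X_n})_{n\ge0}$, with one random element $\Theta_i\in\Delta_i$ for each visited state $i$, such that
$$P([\mathbf x],\ \Theta_A\in B)=\mu^A_{\mathbf x}(B),\qquad A\subseteq\{\mathbf x\}. \tag{9}$$

For $\theta\in\Delta_a$, let $\Gamma(\theta)$ be the directed graph formed by $a$ and all the excursions of positive weight. It is strongly connected. Let $C(\theta)$ be its vertex set.

Put $t_0=0$ and $a_0=x_0$. Given $t_l<\infty$ and $a_l=X_{t_l}$, let $\Gamma_l=\Gamma(\Theta_{a_l})$ and $C_l=C(\Theta_{a_l})$. Let $t_{l+1}$ be the first $t>t_l$ such that $(X_{t-1},X_t)$ is not an edge of $\Gamma_l$. If $t_{l+1}$ is finite, denote this transition by $(b_l,a_{l+1})$ and call it a *bridge*. Finally, let
$$\Xi=(a_0,\Theta_{a_0},b_0,a_1,\Theta_{a_1},b_1,\dots),$$
a finite or infinite sequence.

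**Lemma 2.** *Almost surely:*

*(a) for each visited state $a$, an $a$-loop has positive weight if and only if it lies in $\Gamma(\Theta_a)$;*

*(b) the sets $C_0,C_1,\dots$ are disjoint.*

**Proof.** By (8) and (9), equivalent $a$-loops almost surely have the same weight. Let $\mathbf u$ be a nontrivial $a$-loop in $\Gamma(\Theta_a)$. By concatenating excursions of positive weight, we find a loop $\mathbf v$ of positive weight with $\mathbf T(\mathbf v)\ge\mathbf T(\mathbf u)$. The matrix $2\mathbf T(\mathbf v)-\mathbf T(\mathbf u)$ has equal row and column sums, and the same support as $\mathbf T(\mathbf v)$. By Euler's theorem, it is the count matrix of an $a$-loop $\mathbf w$. Since $\mathbf{uw}\sim\mathbf{vv}$, the weight of $\mathbf u$ is positive. The converse holds by definition, and (a) follows.

For (b), fix states $a,a',s$. Let $\mathbf x=\mathbf x_1\mathbf x_2$ be a history, where $\mathbf x_2$ runs from $a$ to $a'$. Let $\mathbf v=\mathbf v_1\mathbf v_2$ be an $a$-loop and $\mathbf u=\mathbf u_1\mathbf u_2$ an $a'$-loop, where $\mathbf v_1$ and $\mathbf u_1$ end at $s$. Define the history $\mathbf x'$ and the $a$-loop $\mathbf w$ by
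$$\mathbf x'=\mathbf x_1\mathbf v_1\mathbf u_2,\qquad \mathbf w=\mathbf x_2\mathbf u_1\mathbf v_2 .$$
Then $\mathbf x\oplus\mathbf u\oplus\mathbf v\sim\mathbf x'\oplus\mathbf w$. With $A=\{a,a'\}$, (8) gives
$$\theta(\mathbf u)\theta(\mathbf v)\,\mu^A_{\mathbf x}=\theta(\mathbf w)\,\mu^A_{\mathbf x'} .$$
So, almost surely on $[\mathbf x]$, if $\mathbf u$ and $\mathbf v$ have positive weight then so does $\mathbf w$. In that case $\mathbf x_2$ lies in $\Gamma(\Theta_a)$. This holds simultaneously for the countably many choices above.

If $s\in C_k\cap C_l$ with $k<l$, apply this with $\mathbf x_2=(X_{t_k},\dots,X_{t_l})$. It follows that the bridge $(b_k,a_{k+1})$ lies in $\Gamma_k$, a contradiction. $\diamond$

By Lemma 2, the process is in $C_l$ exactly at the times $t_l\le t<t_{l+1}$. Let $p_\xi(\mathbf z)=P([\mathbf z]\mid\Xi=\xi)$ be a regular conditional law. Although $\Xi$ depends on the whole trajectory, conditioning on it preserves the identities we need.

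**Lemma 3.** *For almost every $\xi=(a_0,\theta_{a_0},b_0,\dots)$, the law $p_\xi$ is Markov exchangeable, and*
$$p_\xi(\mathbf z\oplus\mathbf u)=\theta_{a_l}(\mathbf u)\,p_\xi(\mathbf z) \tag{10}$$
*for every $a_l$ in $\xi$, every $a_l$-loop $\mathbf u$ and every history $\mathbf z$ that visits $a_l$.*

The proof is in the Appendix.

**Proof of Theorem 2.** A mixture of Markov chains is Markov exchangeable. If $\rho_i$ is the probability of returning to $i$ under $\tilde P$, the left side of (6) equals $E[\tilde P(\mathbf x)\prod_i(1-\rho_i)^{m_i}]\ge0$.

For the converse, fix $\xi$ outside a null set. Every history with $p_\xi(\mathbf x)>0$ consists of segments $\mathbf v_0,\dots,\mathbf v_n$ joined by bridges, where $\mathbf v_l$ starts at $a_l$ and lies in $\Gamma_l$. Let $\mathbf x'$ be another such history with the same last state. By Lemma 2(b), it has the same number of segments, and its segment $\mathbf v_l'$ has the same endpoints as $\mathbf v_l$.

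Choose a path $\mathbf w_l$ in $\Gamma_l$ from the end of $\mathbf v_l$ to $a_l$. The loops $\mathbf u_l=\mathbf v_l\mathbf w_l$ and $\mathbf u'_l=\mathbf v'_l\mathbf w_l$ have positive weight by Lemma 2(a). For every continuation $\mathbf y$,
$$(\mathbf{xy})\oplus\mathbf u'_0\oplus\cdots\oplus\mathbf u'_n\ \sim\ (\mathbf x'\mathbf y)\oplus\mathbf u_0\oplus\cdots\oplus\mathbf u_n .$$
Lemma 3 gives
$$p_\xi(\mathbf{xy})\prod_l\theta_{a_l}(\mathbf u'_l)=p_\xi(\mathbf x'\mathbf y)\prod_l\theta_{a_l}(\mathbf u_l).$$
Hence $p_\xi(\mathbf y\mid\mathbf x)=p_\xi(\mathbf y\mid\mathbf x')$. So $p_\xi$ is the law of a Markov chain with a matrix $Q^\xi$ that is measurable in $\xi$, and $p(\mathbf x)=E\,Q^\Xi(\mathbf x)$. $\diamond$

**Remark 3.** By Lemma 3, $Q^\xi(\mathbf u)=\theta_{a_l}(\mathbf u)$ for every $a_l$-loop. Thus the accessible communicating classes of $Q^\xi$ are the sets $C_l$, and its positive entries on them are the edges of the $\Gamma_l$ and the bridges. The chain crosses every bridge almost surely.

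## 5. Uniqueness of the prior

Without recurrence, the law of the process need not determine the distribution of even one transition probability.

**Example 3. Two priors for one process.** On $\mathbb Z$, started at $0$, mix with equal weights the simple random walks with parameters $q$ and $1-q$, where $1/2<q<1$. Put $\lambda=\frac12\log(q/(1-q))$. A nearest neighbor history with $n$ steps ending at $j$ has probability $(q(1-q))^{n/2}\cosh(\lambda j)$. So the mixture is itself a Markov chain, with
$$Q_{j,j\pm1}=\sqrt{q(1-q)}\ \frac{\cosh(\lambda(j\pm1))}{\cosh(\lambda j)} .$$

Uniqueness is restored by restricting the class of chains. Call $Q$ *pure* if:

* **(P1)** at most one transition of positive probability leaves each accessible communicating class;
* **(P2)** every bounded function $h$ on the accessible states with $Qh=h$ is constant.

Irreducible recurrent chains are pure.

**Theorem 3.** *Every mixture of Markov chains has exactly one prior carried by pure matrices. Consequently, the laws of pure chains are the extreme points of the set of mixtures of Markov chains started at $x_0$.*

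We use the following classical result of Doob [5] and Hunt [13]; see [6] or [16, Chapter 7]. For a positive harmonic function $h$, let $Q[h]_{jk}=Q_{jk}h(k)/h(j)$.

**Boundary theorem.** *Let $Q$ be irreducible and transient, with Green function $g$, and start the chain at $a$. Almost surely, the limit*
$$K(j)=\lim_{n\to\infty} \frac{g(j,X_n)}{g(a,X_n)}$$
*exists for all $j$ and is a positive harmonic function such that $Q[K]$ satisfies (P2). Given $K$, the process is a Markov chain with matrix $Q[K]$. If $Q$ satisfies (P2), then $K\equiv1$ almost surely.*

For an irreducible recurrent chain, positive harmonic functions are constant, and we put $K\equiv1$.

Under (P1), the accessible classes form a finite or infinite sequence joined by single transitions, which we again call bridges.

**Lemma 4.** *A matrix satisfying (P1) is pure if and only if the chain crosses each bridge almost surely and the last class, if there is one, satisfies (P2).*

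The proof is in the Appendix. Together with the boundary theorem, the lemma also shows that the set of pure matrices is Borel.

**Proof of Theorem 3.** *Existence.* Construct $\Xi$ and $Q=Q^\Xi$ as in Section 4. If there is no last class, put $\Phi=Q$. Otherwise compute $K$ on the last class $C_n$, with reference state $a_n$, and obtain $\Phi$ by replacing $Q$ with $Q[K]$ on $C_n$. Then $\Phi=\Phi(\Xi,\mathbf X)$ is measurable.

Given $\Xi$, the parts of the trajectory before and after its entrance into $C_n$ are independent, and $K$ depends only on the second. By the boundary theorem, $\mathbf X$ is a Markov chain with matrix $\Phi$, given $(\Xi,K)$. By Remark 3 and Lemma 4, $\Phi$ is almost surely pure.

*Uniqueness.* Let $\tilde P$ be any random matrix representing $\mathbf X$. For visited $i$, put $\Theta_i(\mathbf e)=\tilde P(\mathbf e)$. These weights have the moments (7), so (9) holds. The joint law of $(\Xi,\mathbf X)$ is therefore the same for every prior. It suffices to show that $\tilde P=\Phi(\Xi,\mathbf X)$ almost surely when $\tilde P$ is pure.

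The graph $\Gamma(\Theta_a)$ is the communicating class of $a$ under $\tilde P$. By Lemma 4, $\Xi$ lists all the accessible classes and bridges of $\tilde P$. By Remark 3, $\tilde P$ and $Q=Q^\Xi$ have the same classes and bridges, and they agree on all $a_l$-loops.

For $j\in C_l$, put $h(j)=\tilde P(\mathbf v)/Q(\mathbf v)$, where $\mathbf v$ is a path in $\Gamma_l$ from $a_l$ to $j$. Closing two such paths with the same return path shows that the choice of $\mathbf v$ does not matter. Hence
$$h(a_l)=1,\qquad \tilde P_{jk}=Q_{jk}\,h(k)/h(j),\qquad j,k\in C_l. \tag{11}$$

Suppose that a bridge $(b,a)$ leaves $C_l$, and put $c=h(b)\tilde P_{ba}/Q_{ba}$. Every path $\mathbf y$ from $j\in C_l$ that ends by crossing the bridge satisfies $\tilde P(\mathbf y)=Q(\mathbf y)\,c/h(j)$. These paths have total probability one under both matrices, so $h(j)=c$ for all $j\in C_l$. Thus $h\equiv c=1$, and the rows of $\tilde P$ and $Q$ in $C_l$ agree.

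Suppose instead that $C_l$ is the last class. By (11), $h$ is harmonic for $Q$. If $Q$ is recurrent there, $h\equiv1\equiv K$. If it is transient, the Green function of $\tilde P$ is $g(j,k)h(k)/h(j)$. The boundary limit for $\tilde P$ is therefore $K/h$. Since $\tilde P$ is pure, this limit is identically one, and $h=K$. In all cases $\tilde P=\Phi$.

We have obtained an affine bijection between mixtures of Markov chains and probability measures on pure matrices. The extreme points of the latter set are the point masses, which proves the last assertion. $\diamond$

For irreducible chains we can list all the priors. The next result is a general counterpart of Gerard's description for the vertex reinforced jump process [11].

**Corollary 1.** *Let $\mathbf X$ be a mixture of irreducible chains. Let $\Theta$ have law $\mu_{\mathbf o}$, and let $Q^\Theta$ be as in the proof of Theorem 1. The priors of $\mathbf X$ are exactly the laws of $Q^\Theta[h]$, where $h$ is a random positive harmonic function for $Q^\Theta$ on its accessible states, with*
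$$h(x_0)=1,\qquad E[h(j)\mid\Theta]=1 .$$
*The prior is unique if and only if $Q^\Theta$ almost surely satisfies (P2).*

**Proof.** Under an irreducible prior there are no bridges, so $\Xi$ reduces to $\Theta=\Theta_{x_0}$. Since the law of $(\Xi,\mathbf X)$ does not depend on the prior, every representing matrix $\tilde P$ is almost surely irreducible. As in (11), $\tilde P=Q^\Theta[h]$ for some $h$. For a history $\mathbf x$ ending at $j$, we have $\tilde P(\mathbf x)=Q^\Theta(\mathbf x)h(j)$, while
$$E[\tilde P(\mathbf x)\mid\Theta]=P([\mathbf x]\mid\Theta)=Q^\Theta(\mathbf x).$$
So $E[h(j)\mid\Theta]=1$. Conversely, any such $h$ gives $E\,Q^\Theta[h](\mathbf x)=p(\mathbf x)$.

If (P2) fails with positive probability, the law of $Q^\Theta$ and the pure prior are distinct priors. Suppose that (P2) holds almost surely. Fix $j$, and let $B$ be the event that $j$ is accessible and $h(j)>1$. The function $k\mapsto E[h(k)1_B\mid\Theta]$ is harmonic and bounded by one, hence constant. Comparing its values at $j$ and $x_0$ gives $E[(h(j)-1)1_B]=0$. Thus $h\le1$, and the condition on the mean forces $h\equiv1$. $\diamond$

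An irreducible nearest neighbor chain on the half-line has only constant harmonic functions. So Corollary 1 includes the uniqueness theorem of [7].

## 6. Local predictive rules

We now verify (6) directly from properties of the one-step predictions. Let $G$ be a strongly connected directed graph on $S$, and assume throughout this section that $p(\mathbf x)>0$ exactly when $\mathbf x$ is a path in $G$. All histories and loops below lie in $G$. Let $d(j)$ be the length of a shortest path from $j$ to $x_0$.

The *influence* of a loop $\mathbf u$ on a state $j$ is
$$\delta_{\mathbf u}(j)=\sup\big|p(k\mid\mathbf x\oplus\mathbf u)-p(k\mid\mathbf x)\big|.$$
The supremum is over all $k$ and all histories $\mathbf x$ that visit the base of $\mathbf u$ and end at $j$. Consider the following two conditions.

**(L1)** Every $\delta_{\mathbf u}$ has finite support. Moreover, for every edge $(j,k)$ and every infinite path $(x_0,x_1,\dots)$ in $G$ that visits $j$ infinitely often,
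$$\sum_{n:\,x_n=j}p(k\mid x_0,\dots,x_n)=\infty. \tag{12}$$

**(L2)** For some $\kappa\in(0,1)$, every edge out of the current state always has predictive probability at least $\kappa$. Moreover, for every loop $\mathbf u$,
$$\sup_{j:\,d(j)\ge L}\delta_{\mathbf u}(j)=o(\kappa^L)\qquad\text{as }L\to\infty .$$

Condition (12) is the Borel–Cantelli condition of [10, Theorem 4], imposed along every path. On a finite graph it implies recurrence. On an infinite graph, both (L1) and (L2) allow transience.

**Theorem 4.** *If $\mathbf X$ is Markov exchangeable and satisfies (L1) or (L2), then it is a mixture of Markov chains. Under any prior, the positive entries of $\tilde P$ are almost surely the edges of $G$.*

The proof rests on a minimum principle. For finite $A\subseteq S$, let $\mathcal D_A$ be the space of finite linear combinations
$$D(\mathbf x)=\sum_\gamma c_\gamma\,p(\mathbf x\oplus\gamma).$$
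Here each $\gamma$ is a finite list of loops based in $A$, inserted successively, and $\mathbf x$ ranges over histories that visit all of $A$. These functions are constant on equivalence classes and satisfy $D(\mathbf x)=\sum_kD(\mathbf x,k)$.

**Lemma 5.** *Under the assumptions of Theorem 4, let $D\in\mathcal D_A$ and $i\in A$. If $D\ge0$ on histories ending at $i$, then $D\ge0$ everywhere.*

**Proof.** Let $d_i(j)$ be the distance from $j$ to $i$.

*Case (L1).* Choose a finite set $\Lambda$ containing $i$ and the supports of $\delta_{\mathbf u}$ for all loops occurring in $D$. For $j\ne i$, choose an edge $(j,s(j))$ with $d_i(s(j))=d_i(j)-1$. From a given history, define a *steered process* as follows. In $\Lambda$ it uses the original predictive rule. From $j\notin\Lambda$ it moves to $s(j)$.

This process visits $\Lambda$ infinitely often. By (12) and Lévy's extension of the Borel–Cantelli lemma [15, Section 12.15], if it visits a state of $\Lambda$ infinitely often, it almost surely crosses every edge out of that state infinitely often. So whenever a state $j\neq i$ is visited infinitely often, $s(j)$ is too. It follows that the steered process almost surely visits $i$ infinitely often.

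Fix $\mathbf x$. Started from $\mathbf x\oplus\gamma$, the steered process follows a path $\mathbf y$ with probability $w(\mathbf y)\,p(\mathbf y\mid\mathbf x\oplus\gamma)$. Here $w(\mathbf y)=0$ if $\mathbf y$ violates the steering. Otherwise $w(\mathbf y)$ is the product of the reciprocal predictive probabilities of the steps taken from outside $\Lambda$. By the choice of $\Lambda$, *this factor does not depend on $\gamma$*.

Summing over paths stopped at their first visit to $i$ gives
$$p(\mathbf x\oplus\gamma)=\sum_{\mathbf y}w(\mathbf y)\,p((\mathbf{xy})\oplus\gamma). \tag{13}$$
Hence $D(\mathbf x)=\sum_{\mathbf y}w(\mathbf y)D(\mathbf{xy})\ge0$.

*Case (L2).* Let $\epsilon_L$ be the supremum over $d_i(j)\ge L$ of the sum of $\delta_{\mathbf u}(j)$ over the loops in $D$, counted with multiplicity. Since $|d_i-d|$ is bounded, $\epsilon_L=o(\kappa^L)$.

Put $Z_\gamma(\mathbf x)=p(\mathbf x\oplus\gamma)/p(\mathbf x)$. A step from $j$ to $k$ multiplies $Z_\gamma$ by $p(k\mid\mathbf x\oplus\gamma)/p(k\mid\mathbf x)$. Both this factor and its reciprocal are at most $1+\epsilon_{d_i(j)}/\kappa$.

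For a single $a$-loop $\mathbf u$, we have $Z_{\mathbf u}(\mathbf x)=p(\mathbf u\mid\mathbf x)\le1$ when $\mathbf x$ ends at $a$. Any history can be extended by a shortest path to $i$ and then by a fixed path to $a$. Since $\prod_L(1+\epsilon_L/\kappa)<\infty$, the function $Z_{\mathbf u}$ is bounded. So is $Z_\gamma$, which is a product of such ratios. Thus $U=D/p$ is bounded, and a step from $j$ changes it by at most $c\,\epsilon_{d_i(j)}$ for some constant $c$.

Suppose that $\inf U=-M<0$, and put $V=U+M$. Then $V\ge0$,
$$V(\mathbf x)=\sum_kp(k\mid\mathbf x)V(\mathbf x,k),$$
and $V\ge M$ on histories ending at $i$. Following a shortest path gives $V\ge\kappa^LM$ on histories ending within distance $L$ of $i$. Extending an arbitrary history along a shortest path until it is within that distance, we obtain
$$\inf V\ \ge\ \kappa^LM-c\sum_{l>L}\epsilon_l .$$
The right side is positive for large $L$, which contradicts $\inf V=0$. $\diamond$

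**Proof of Theorem 4.** Let $i\in A$, and let $F$ be a finite set of $i$-loops, none of which is an initial segment of another. Put $R_FD(\mathbf x)=\sum_{\mathbf u\in F}D(\mathbf x\oplus\mathbf u)$. If $D\in\mathcal D_A$ is nonnegative and $\mathbf x$ ends at $i$, then
$$R_FD(\mathbf x)=\sum_{\mathbf u\in F}D(\mathbf{xu})\le D(\mathbf x).$$
By Lemma 5, $(1-R_F)D\ge0$ everywhere.

Start from $D=p$ and iterate, using finite sets $F_i$ of $i$-excursions. This gives $\prod_{i\in A}(1-R_{F_i})^{m_i}p\ge0$. Let each $F_i$ increase to the set of all $i$-excursions in $G$. Monotone convergence in each term of the expanded product gives (6), and Theorem 2 provides a prior.

For the last assertion, it suffices to show that $\tilde P(\mathbf u)>0$ almost surely for every nontrivial $x_0$-loop $\mathbf u$ in $G$. Every edge lies on such a loop, and the entries off $G$ must then vanish because histories outside $G$ have probability zero.

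Under (L1), steer towards $x_0$, with $\Lambda$ containing $\{\mathbf u\}$ and the support of $\delta_{\mathbf u}$. The steered process almost surely crosses all the edges of $\mathbf u$. So (13), with $\mathbf x=\mathbf o$, also holds for paths $\mathbf y$ stopped when they have crossed all these edges. The same weights $w$ serve for any number of copies of $\mathbf u$. Therefore
$$E(1-\tilde P(\mathbf u))^m=\sum_{\mathbf y}w(\mathbf y)\,E\big[(1-\tilde P(\mathbf u))^m\tilde P(\mathbf y)\big].$$
For these paths, $\tilde P(\mathbf u)=0$ implies $\tilde P(\mathbf y)=0$. Dominated convergence as $m\to\infty$ gives $P(\tilde P(\mathbf u)=0)=0$.

Under (L2), let $\mathbf u$ have $n$ steps. The function $D(\mathbf x)=p(\mathbf{ux})-\kappa^np(\mathbf x)$ is nonnegative on histories ending at $x_0$, and hence everywhere. Thus
$$0\le(1-R_{\{\mathbf u\}})^mD(\mathbf o)=E\big[(1-\tilde P(\mathbf u))^m(\tilde P(\mathbf u)-\kappa^n)\big].$$
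The right side tends to $-\kappa^nP(\tilde P(\mathbf u)=0)$, so this probability is zero. $\diamond$

**Example 4. Edge reinforced random walks.** Consider a connected countable graph with positive initial edge weights $\alpha_{jk}$, whose sum $\alpha_j$ at each vertex is finite. The edge reinforced random walk is Markov exchangeable, and a loop influences only its own vertices. At the $n$th visit to $j$, the edge to $k$ has predictive probability at least $\alpha_{jk}/(\alpha_j+2n)$. So (L1) holds. Theorem 4 recovers the existence of a random environment with positive transition probabilities, proved in [14] for locally finite graphs. It does not use an approximation by finite graphs or any estimate on the prior.

Condition (12) cannot be omitted, even on two states. Mix, with equal weights, fair coin tossing started at $0$ and the deterministic sequence $0,0,1,1,1,\dots$. This process is Markov exchangeable and has full support. It is not a mixture of Markov chains, since $P(N\ge1\mid\mathbf o)=1$ and $P(N\ge2\mid\mathbf o)=1/2$.

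The rate in (L2) is also sharp.

**Example 1 – Ctd.** Let $0<\kappa<1/2$, $S=\{0,1,\dots\}$ and $x_0=0$. Let $Q$ move from $j$ to $\max(j-1,0)$ with probability $\kappa$, and to $2j+1$ otherwise. Then $d(j)=j$. Apply the construction of Example 1 with $\varepsilon=(1-2\kappa)/\kappa$. We check in the Appendix that $Q$ is transient, that all edges have predictive probability at least $\kappa$, and that $\delta_{\mathbf u}(j)=O(\kappa^j)$ uniformly in $\mathbf u$. The process is Markov exchangeable and is not a mixture of Markov chains. Hence $o(\kappa^L)$ cannot be replaced by $O(\kappa^L)$ in (L2).

## Appendix A. Complements and proofs

### A.1. Complements for Section 4

**Proof of Lemma 3.** Fix a list of transitions $\sigma=((j_0,i_1),\dots,(j_{n-1},i_n))$, where $n\ge0$ and the states $i_0=x_0,i_1,\dots,i_n$ are distinct. Put $A=\{i_0,\dots,i_n\}$. For Borel $B\subseteq\Delta_A$, let $\Omega(\sigma,B)$ be the event that the first $n$ bridges exist and are given by $\sigma$, and that $\Theta_A\in B$.

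Let $H$ be the event that $\mathbf X$ makes every transition in $\sigma$. Let $W$ be the set of $\theta\in\Delta_A$ for which the sets $C(\theta_{i_l})$ are disjoint and $j_l\in C(\theta_{i_l})$ for $l<n$. Up to a null set,
$$\Omega(\sigma,B)=H\cap\{\Theta_A\in B\cap W\}. \tag{14}$$
The inclusion from left to right follows from Lemma 2. For the other inclusion, suppose inductively that $a_l=i_l$. The transition $(j_l,i_{l+1})$ leads from $C_l$ to its complement. The only such transition made by $\mathbf X$ is the bridge, so $(b_l,a_{l+1})=(j_l,i_{l+1})$.

For a history $\mathbf z$, let $Y(\mathbf z)$ be the set of continuations $\mathbf y$, stopped as soon as $\mathbf{zy}$ contains every transition in $\sigma$. If $\mathbf z$ already contains them all, $Y(\mathbf z)$ consists of the trivial path. By (9) and (14),
$$P([\mathbf z]\cap\Omega(\sigma,B))=\sum_{\mathbf y\in Y(\mathbf z)}\mu^A_{\mathbf{zy}}(B\cap W). \tag{15}$$
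The set $Y(\mathbf z)$ depends only on the last state of $\mathbf z$ and on which transitions of $\sigma$ it contains. By (8), the right side of (15) is unchanged when $\mathbf z$ is replaced by an equivalent history. The events $\Omega(\sigma,B)$ form a $\pi$-system that contains the sure event and generates the sigma-algebra of $\Xi$, up to null sets. Hence $p_\xi$ is Markov exchangeable for almost every $\xi$.

Now let $l\le n$, let $\mathbf z$ visit $i_l$, and let $\mathbf u$ be an $i_l$-loop. We claim that
$$P([\mathbf z\oplus\mathbf u]\cap\Omega(\sigma,B))=E\big[\Theta_{i_l}(\mathbf u);\ [\mathbf z]\cap\Omega(\sigma,B)\big]. \tag{16}$$
If $\mathbf u$ contains no transition of $\sigma$, then $Y(\mathbf z\oplus\mathbf u)=Y(\mathbf z)$, and (16) follows from (15) and (8).

If $\mathbf u$ contains a transition of $\sigma$, then for $\theta\in W$ it meets two of the disjoint sets $C(\theta_{i_k})$. So $\theta_{i_l}(\mathbf u)=0$ on $W$, and the right side of (16) vanishes. The left side also vanishes, because (8) and (9), applied with the set $\{i_l\}$, give
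$$P([\mathbf z\oplus\mathbf u],\ \Theta_{i_l}(\mathbf u)=0)=0 .$$

Finally, fix the first $l$ transitions of $\sigma$, and let $B$ and the remaining transitions vary. The same $\pi$-system argument turns (16) into (10), on the event that the first $l$ bridges are the chosen ones. There are countably many such choices, and countably many $\mathbf z$ and $\mathbf u$. $\diamond$

### A.2. Complements for Section 5

**Proof of Lemma 4.** Suppose that $Q$ is pure and that a bridge leaves the class $C_l$. The probability of eventually staying in $C_l$ is a bounded harmonic function of the starting state. It vanishes on $C_{l+1}$, and hence everywhere. So each bridge is crossed almost surely. A bounded harmonic function on the last class extends harmonically to the earlier classes, by giving it there its value at the entrance of the last class. It is therefore constant.

Conversely, suppose that every bridge is crossed almost surely from $x_0$. The same then holds from every accessible state that precedes that bridge. By optional stopping, a bounded harmonic function is constant on $C_l$ and equal to its value at the entrance of $C_{l+1}$. If there is a last class, the function is constant there by assumption. Hence it is constant. $\diamond$

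### A.3. Complements for Section 6

**Details for Example 1 – Ctd.** Put $\beta=\kappa/(1-\kappa)<1$. For $j\ge1$, let $f_j$ be the probability that the $Q$-chain started at $j$ ever reaches $j-1$. Until the chain hits $0$, the sequence $\beta^{X_n}$ is a supermartingale, so $f_j\le\beta$. In particular, $Q$ is transient.

Downward steps have size one, so conditioning on the first step gives
$$f_j=\kappa+(1-\kappa)f_jf_{j+1}\cdots f_{2j+1}\le\kappa+\beta^j .$$
The probability of hitting $0$ from $j$ is $\psi(j)=f_1\cdots f_j$, with $\psi(0)=1$. It is decreasing, and
$$\psi(j)\le\kappa^j\prod_{l\ge1}(1+\beta^l/\kappa)=O(\kappa^j).$$

After the first return to $0$, the predictive rule of the modified process is $Q$. Before that return, at a state $j\ge1$, it is
$$p(k\mid\mathbf x)=Q_{jk}\,\frac{1+\varepsilon\psi(k)}{1+\varepsilon\psi(j)} .$$
At time zero the same formula holds, with the return probability $\rho$ in place of $\psi(j)$.

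The move to $\max(j-1,0)$ thus has probability at least $\kappa$. The other move has probability at least $(1-\kappa)/(1+\varepsilon)=\kappa$. At $j\ge1$, every predictive probability is within $\varepsilon\psi(j-1)$ of $Q_{jk}$. Hence $\delta_{\mathbf u}(j)\le2\varepsilon\psi(j-1)=O(\kappa^j)$ for every loop $\mathbf u$.
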